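\documentclass{article}

\usepackage{amsmath,amssymb,latexsym,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\ep{\hfill $\Box$}
\def\C{{\cal C}}
\def\D{{\cal D}}
\def\Y{{\cal Y}}
\def\E{{\mathbb E}}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}

\title{A Single Two-Hop Class Can Break the Optimality\\ of Flow-Aware CSMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bonald and Feuillet proved that, under time-scale separation, flow-aware CSMA stabilizes single-hop multi-channel networks at every load below 1. They conjectured that it remains optimal when flows are relayed. We disprove this, under the same time-scale separation, for every finite-state flow control that has a bounded window and always keeps each flow contending for some hop, the hops being chosen when its transmissions end. We construct conflict graphs with $K$ traffic classes, all single-hop except one two-hop class, that are unstable at load $O(1/K)$. This holds for any number of channels, any attempt rates and any positive traffic on the two-hop class, whose second hop may be an arbitrarily short acknowledgement. For routes of at most two hops, the bound is tight: with $\omega\le K$ the independence number of the graph, every load below $1/\omega$ is stable, while our networks fail just above $4/(\omega-3)$. For such routes, optimality does survive when the two hops of each route have the same conflicts.
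\\

\noindent
{\bf Keywords:} Multi-hop wireless network, conflict graph, CSMA, flow control, flow-level dynamics, time-scale separation, instability.
\end{abstract}

\section{Introduction}

In flow-aware CSMA (Carrier Sense Multiple Access), every flow contends for the radio channels on its own, so that congested links attempt more often. Bonald and Feuillet \cite{BF12} proved that this is enough for optimality: if packets are much faster than flows, the number of flows is ergodic throughout the interior of the capacity region, for any conflict graphs and any number of channels. In their model, a flow uses one link. Their conclusion lists acknowledgements and relaying as open issues, and states their belief that the algorithm is still optimal in multi-hop networks.

We show that this fails for the smallest possible departure from the single-hop model. No multi-hop protocol is specified in \cite{BF12}, so we treat a whole family: all finite-state flow controls with a bounded window under which each flow always contends for some hop, the hops being chosen when its transmissions end. For arbitrarily large $K$, we give a network of $K$ classes, only one of which has two hops, that is unstable at load about $44/K$ under every such protocol and for every number of channels. The traffic of the two-hop class can be arbitrarily small. Without that class, the network is stable at every load below 1.

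The proof keeps the time-scale separation of \cite{BF12}. It is the packet-level equilibrium itself that becomes inefficient. A two-hop flow must alternate between its hops, which breaks reversibility, and we turn this alternation into a ratchet that dismantles large schedules one link at a time. In equilibrium, each channel then almost always carries at most four transmissions, although of order $K$ are possible.

Two positive results, for routes of at most two hops, mark the limits of this effect. Every load below $1/K$ is stable, so the example has the worst possible order. Moreover, CSMA remains optimal if the two hops of each route have the same conflicts.

Section \ref{sec:related} reviews earlier work and section \ref{sec:model} sets up the model. Section \ref{sec:packet} describes the packet level. Section \ref{sec:flow} describes the flow level and states the main result, Theorem \ref{th:main}. The unstable networks are built in section \ref{sec:unstable}, and section \ref{sec:conc} lists what remains open. Proofs are in the appendix.

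\section{Related work}
\label{sec:related}

Tassiulas and Ephremides \cite{TE92} proved the optimality of maximum weight scheduling, with back-pressure weights in the multi-hop case. Adaptive CSMA achieves optimality in a distributed way \cite{JW10,RSS09}. Flow-aware CSMA was introduced in \cite{BF10} and extended to several channels in \cite{BF12}. For multi-hop networks, Ghaderi, Ji and Srikant \cite{GJS12} obtain flow-level stability with windows at the ingress queues and a version of CSMA driven by differences between functions of the aggregate queue lengths at neighboring nodes. Flow-aware CSMA uses no such information.

Multi-hop instability is known for other algorithms. Following a fluid example of Andrews and Zhang \cite{AZ03}, Bramson, D'Auria and Walton \cite{BDW21} proved that maximum weight scheduling without back-pressure can be transient, at loads between $1/2$ and 1. Harrison and Nguyen \cite{HN95} showed that closed queueing networks can lose throughput however large their population. Aziz, Starobinski and Thiran \cite{AST11} studied the instability of relay queues under random access. Our examples are not inherited from maximum weight scheduling. On one channel with unit physical rates, the maximum weight rule that flow-aware CSMA imitates is stable in our model at every load below $1/2$ (see the remark after the proof of Theorem \ref{th:aligned}).

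The closest negative result on CSMA is due to Ghaderi, Borst and Whiting \cite{GBW14}. They show that aggressive queue-based random access can be unstable in single-hop networks without time-scale separation, because the schedule is too slow to reach its equilibrium. That equilibrium is efficient, so their mechanism does not apply to the model considered here. We borrow from \cite{GBW14} the idea of duplicating a link to make it hold the channel longer, and we use the long holding times of groups of compatible links studied in \cite{ZBL12}. The picture of a ratchet comes from Brownian motors \cite{Rei02}. The proof of Theorem \ref{th:aligned} adapts the Lyapunov argument of \cite{BF12}.

\section{Model}
\label{sec:model}

\subsection{Links and routes}

There are $J$ channels and a finite set of links. What we call a link is a class of links in \cite{BF12}: it can be used by many flows, but by only one at a time on each channel. All channels have the same conflict graph, whose vertices are the links. Two distinct links are \textit{compatible} if they are not adjacent. A \textit{schedule} is a set of pairwise compatible links, and $\omega$ denotes the largest size of a schedule.

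There are $K$ classes of flows. Class $k$ has a \textit{route} $L_k$ of one or two links, and the routes partition the set of links. Each packet needs one transmission on each link of its route. The second link may represent either a relay forwarding the packet or the receiver acknowledging it. In both cases the two links share a station, so we assume that they conflict and that a flow has at most one transmission in progress. In particular, $\omega\le K$. Allowing longer routes or channel-dependent graphs would only enlarge the family in which we find counterexamples.

Transmission times on link $\ell$ are independent and exponential with rate $\varphi_\ell>0$. The mean channel time needed by a class-$k$ packet is
$$
\tau_k=\sum_{\ell\in L_k}\frac1{\varphi_\ell}.
$$

\subsection{Capacity region}

Let $\rho_k$ be the traffic intensity of class $k$, in packets per unit of time. The \textit{load} of the vector $\rho$ is
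\begin{equation}\label{eq:load}
\gamma(\rho)=\frac1J\min\left\{\sum_S\theta_S:\ \theta\ge0,\quad \sum_{S\ni\ell}\theta_S\ge\frac{\rho_k}{\varphi_\ell}\ \text{ for all $k$ and }\ell\in L_k\right\},
\end{equation}
where $S$ ranges over the schedules. The capacity region is the set $\{\rho:\gamma(\rho)\le1\}$.

\section{Packet-level dynamics}
\label{sec:packet}

In this section the number $x_k$ of class-$k$ flows is fixed. We write $|x|=\sum_kx_k$.

\subsection{Random access and flow control}

Each flow has a \textit{control state}, taken from a finite set that depends on its class. This state determines which links of the route are \textit{enabled} and gives each of them a positive attempt rate. A flow that is not transmitting makes attempts on its enabled links, after exponential backoff times with these rates. An attempt on link $\ell$ probes channel $j$ with a fixed probability $\beta_{\ell j}>0$. A transmission starts if $\ell$ is \textit{free} on that channel, that is, inactive and compatible with all the active links.

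The control state may be updated, possibly at random, after each attempt and each completed transmission of the flow. We call these rules a \textit{protocol} if they satisfy two conditions:
\begin{itemize}
\item[(A)] The set of links enabled by a flow is never empty, and it changes only when the flow completes a transmission.
\item[(B)] There is a constant $W$ such that, in any time interval, the numbers of transmissions that a two-hop flow completes on its two links differ by at most $W$.
\end{itemize}

The basic example is a window, or a relay buffer, of $W$ packets per flow. The control state is the number $q$ of packets waiting for the second link. The first link is enabled if $q<W$ and the second if $q>0$. The attempt rates may depend on $q$, for instance to favor the relay, and may follow a truncated exponential backoff. With single-link routes and constant attempt rates, we recover the ad-hoc model of \cite{BF12}. For $J=1$, this is also their model of flow-aware CSMA in infrastructure mode.

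\subsection{Stationary throughput}

The control states and the ongoing transmissions form a finite Markov process. Let $\pi$ be a stationary distribution of this process. If there are several, our results hold for any choice in each state $x$. Let $Y^j$ be the set of links active on channel $j$, and $Y_k$ the number of channels used by class $k$. The throughput of class $k$ is
$$
\phi_k(x)=\varphi_\ell\sum_{j=1}^J\pi(\ell\in Y^j),\qquad \ell\in L_k,
$$
which does not depend on $\ell$ by (B). Hence
\begin{equation}\label{eq:air}
\tau_k\phi_k(x)=\E_\pi Y_k .
\end{equation}
We have $\phi_k(x)>0$ whenever $x_k>0$, since from any state all transmissions can stop and a class-$k$ flow can then start.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the network and the protocol, but never on $x$. We use the following bounds on the transition rates. An active link stops at a rate between $c$ and $C$. A link $\ell$ that is free on a channel starts there at a rate between $cm_\ell$ and $Cm_\ell$, where $m_\ell$ is the number of flows that enable $\ell$ and are not transmitting. By (A),
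\begin{equation}\label{eq:rates}
\max_{\ell\in L_k}m_\ell\ \le\ x_k-Y_k\ \le\ \sum_{\ell\in L_k}m_\ell,\qquad\text{with } Y_k\le J .
\end{equation}

\section{Flow-level dynamics}
\label{sec:flow}

\subsection{Traffic characteristics}

Class-$k$ flows arrive as a Poisson process of rate $\lambda_k>0$ and have exponential sizes of mean $\sigma_k$, so that $\rho_k=\lambda_k\sigma_k$. We adopt the time-scale separation of \cite{BF12}: the vector $X(t)$ of the numbers of flows is the Markov process whose $k$th coordinate increases by one at rate $\lambda_k$ and decreases by one at rate $\phi_k(x)/\sigma_k$. This process is irreducible and has bounded rates. The network is \textit{stable} if it is ergodic.

\subsection{Stability region}

Our main result is the following.

\begin{theorem}\label{th:main}
For each $R\ge5$, there is a conflict graph with $K=11R+8$ classes and $\omega=R+3$, in which one class has two links and all others have one, with the following property. For any number of channels, any physical rates, any protocol and any $\epsilon>0$, the process $X(t)$ is transient for some $\rho$ such that
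$$
\gamma(\rho)\le\frac4R+\epsilon .
$$
It remains transient when the traffic intensity of the two-hop class is lowered to any positive value.
\end{theorem}

The loss cannot be much larger.

\begin{proposition}\label{prop:lower}
Under any protocol, the network is stable if $\sum_k\rho_k\tau_k<J$. In particular, it is stable if $\gamma(\rho)<1/\omega$.
\end{proposition}

Consider the largest load below which all networks of section \ref{sec:model} with at most $K$ classes are stable. For $K\ge63$ and any $J$, these results place it between $1/K$ and $44/(K-18)$. In terms of $\omega$, the two bounds differ by a factor that tends to 4.

We say that the network is \textit{aligned} if the two links of each two-hop route conflict with the same links of the other routes. The optimality theorem of \cite{BF12} extends to this case, although $\pi$ need not have a product form.

\begin{theorem}\label{th:aligned}
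Under any protocol, an aligned network is stable whenever $\gamma(\rho)<1$.
\end{theorem}

In particular, the network of Theorem \ref{th:main} is stable at every load below 1 once its two-hop class is removed.

\section{Unstable networks}
\label{sec:unstable}

\subsection{Traps}

In both constructions below, some classes are arranged in $R$ rows. We call them \textit{main} classes and the others \textit{auxiliary}. A channel is \textit{trapped} in row $r$ if it has at least two active links and they all belong to main classes of row $r$. A trapped channel serves one row, whereas an efficient schedule will serve one class in every row.

For $\delta>0$, let $\C_\delta$ be the set of states $x\ne0$ such that $x_k\ge\delta|x|$ for every auxiliary class and for every main class of at least one row. Such a row is called \textit{heavy}. In estimates on $\C_\delta$, we write $n=|x|$, assume that $n$ is large enough, and let constants depend on $\delta$.

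\begin{lemma}\label{lem:trans}
Suppose that, for each $\delta>0$ and each channel, the stationary probability that the channel is trapped tends to 1 as $|x|\to\infty$ in $\C_\delta$. Then $X(t)$ is transient for every positive vector $\rho$ such that
\begin{equation}\label{eq:over}
\sum_{r=1}^R\ \min_{k\text{ main, in row }r}\rho_k\tau_k>J .
\end{equation}
\end{lemma}

\subsection{Acknowledged traffic}

We begin with a simple single-channel network in which every class has two links. It has $K=5R$ classes $(r,i)$, all main, in $R$ rows and 5 columns. Class $(r,i)$ has a data link $a_{ri}$ of rate $\varphi_a$ and an acknowledgement link $b_{ri}$ of rate $\varphi_b$. Links of two distinct classes are compatible in two cases only: the classes are in the same row, or they are in the same column and the links are of the same type.

Let $\tau=1/\varphi_a+1/\varphi_b$ and give all classes the same intensity $\rho_0$. Serving the columns in turn shows that the load is at most $5\rho_0\tau$.

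\begin{proposition}\label{prop:ack}
Under any protocol, this network is transient whenever $\rho_0\tau>1/R$. It is thus unstable at a load at most $25/K+\epsilon$, for any $\epsilon>0$, however short the acknowledgements.
\end{proposition}

Without acknowledgements, the product form would give weight of order $n^R$ to a column and $n^5$ to a row when all classes have of order $n$ flows. With them, a column schedule lasts only for a time of order $n$, because the windows run out. A row can send both its data and its acknowledgements, and keeps the channel much longer.

\subsection{A single two-hop class}

To prove Theorem \ref{th:main}, we must end large schedules whose links have no window to run out. The network has the following links:
\begin{itemize}
\item \textit{main links} $o_{ri}$ and their \textit{copies} $o'_{ri}$, for rows $r=1,\ldots,R$ and columns $i=1,\ldots,4$;
\item \textit{pairs} $U_0,U_1,\ldots,U_{R+1}$ and $U_*$, each consisting of two links;
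\item \textit{anchors} $h_1,\ldots,h_R$ and one further link $z$;
\item two links $a$ and $b$, which form the only two-hop route.
\end{itemize}
Every link other than $a$ and $b$ is the route of its own class, so $K=11R+8$. Only the classes of the links $o_{ri}$ are main. Let
$$
p_s=a\ \text{ for even } s,\qquad p_s=b\ \text{ for odd } s .
$$
Table \ref{tab} defines the conflict graph.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Link & Compatible with\\ \hline
$o_{ri}$ & $o_{ri'}$ for $i'\ne i$;\ \ $o_{r'i}$ and $o'_{r'i}$ for $r'\ne r$\\
$o'_{ri}$ & $o_{r'i}$ and $o'_{r'i}$ for $r'\ne r$;\ \ $U_s$ for $s\le r$;\ \ $h_s$ for $s<r$;\ \ $U_*$, $z$, $a$, $b$\\
a link of $U_s$ & the other link of $U_s$;\ \ copies of rows $r\ge s$;\ \ $h_s$ (if $1\le s\le R$);\ \ $p_s$\\
$h_s$ & copies of rows $r>s$;\ \ $U_s$;\ \ $a$, $b$\\
a link of $U_*$ & the other link of $U_*$;\ \ all copies;\ \ $z$\\
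$z$ & all copies;\ \ $U_*$;\ \ $a$, $b$\\
$a$ & all copies;\ \ all anchors;\ \ $z$;\ \ $U_s$ for even $s$\\
$b$ & all copies;\ \ all anchors;\ \ $z$;\ \ $U_s$ for odd $s$
\end{tabular}
\caption{The network of Theorem \ref{th:main}. Links not listed as compatible conflict.}
\label{tab}
\end{table}

The copies in a schedule all lie in one column. A schedule containing two main links of the same row contains only main links of that row, so the channel is trapped. A schedule containing a main link has at most $R$ links. Any other schedule has at most $R+3$, and this size is attained by $U_*$, $z$ and a column of copies.

The ratchet works as follows. Say that a channel is at \textit{stage} $s$ when a link of $U_s$ is active on it. The pair keeps the channel for a time of order $n$, during which $p_s$ can transmit and $p_{s+1}$ cannot. This is long enough, with probability bounded away from 0, for all two-hop flows to exhaust their windows and turn to $p_{s+1}$. When the pair leaves, $p_{s+1}$ can start and block its return, while the anchor $h_s$ keeps out the copies of rows $r\le s$. The pair $U_{s+1}$ can then replace the anchor. Each stage $1,\ldots,R$ removes one row of copies, and the channel is empty after stage $R+1$. The links of $U_*$ and $z$ serve to keep $a$ and $b$ off the other channels meanwhile.

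The two-hop class is reused at every stage, so the durations of the stages add up. The descent takes a time of order $n$ whatever the value of $R$.

\begin{lemma}\label{lem:ratchet}
Fix $x\in\C_\delta$, a heavy row and a channel $j$. Let $T$ be the first time at which channel $j$ is trapped in this row. From any packet-level state in which channel $j$ is not trapped in any row,
$$
\E\,e^{-T/n}\ge c .
$$
\end{lemma}

On the other hand, a heavy row is left, and therefore entered, very rarely.

\begin{lemma}\label{lem:depth}
For $x\in\C_\delta$, the stationary rate at which a channel becomes trapped in a given heavy row is at most $C/n^2$.
\end{lemma}

Together, these lemmas show that each channel is trapped with probability $1-O(1/n)$, and Theorem \ref{th:main} follows from Lemma \ref{lem:trans}.

If $a$ and $b$ are both made to conflict with all the pairs $U_s$, the network becomes aligned. The load bound in the proof of Theorem \ref{th:main} is unaffected, so for small $\epsilon$ the same traffic is stable by Theorem \ref{th:aligned}. Adding interference thus restores stability.

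\section{Conclusion}
\label{sec:conc}

For protocols satisfying (A) and (B) and routes of at most two hops, the optimality of flow-aware CSMA extends to aligned networks. Beyond them, the load that can be guaranteed is of order $1/K$. One two-hop class is enough to cause this loss, and no choice of attempt rates, window size or number of channels prevents it.

The examples use the freedom, granted in \cite{BF12}, to choose an arbitrary conflict graph. We do not know how large the loss can be for unit disk graphs. Our constants depend on $R$, $J$ and the protocol, and we have not estimated how long an initially empty network takes to become congested. Unbounded windows and protocols that silence a flow, such as pacing, are not covered. It also remains to close the factor 4 between Theorem \ref{th:main} and Proposition \ref{prop:lower}.

\appendix

\section*{Appendix}

We often use \textit{flux balance}: under $\pi$, any set of packet-level states is entered and left at the same mean rate.

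\paragraph{Proof of Lemma \ref{lem:trans}}
Let $V_k(t)=\sigma_k\tau_kX_k(t)$. Then
$$
V_k(t)=V_k(0)+\rho_k\tau_kt-\int_0^t\tau_k\phi_k(X(v))\diff v+M_k(t),
$$
where $M_k$ is a martingale. Since jumps and rates are bounded, $\E M_k(t)^2\le Ct$. Choose $\eta>0$ such that $\rho_k\tau_k\ge3\eta$ for all $k$ and the left-hand side of \eqref{eq:over} is at least $J+3R\eta$. For large $N$, start from a state with $2N\le V_k(0)\le3N$ for all $k$. By Doob's inequality on the intervals $[0,2^iN]$, $i\ge0$, the event
$$
|M_k(t)|\le N+\eta t\quad\text{for all $k$ and all } t\ge0
$$
has probability at least $1-C/N$. We work on this event.

We have $|X(t)|\le C(N+\eta t)$, with $C$ independent of $N$. So there is $\delta>0$, independent of $N$, such that
\begin{equation}\label{eq:cone}
V_k(t)\ge N+\eta t\quad\Longrightarrow\quad X_k(t)\ge\delta|X(t)| .
\end{equation}
Choose $n_0$ such that the mean number of untrapped channels is at most $\eta$ on $\D=\{x\in\C_\delta:|x|\ge n_0\}$, and take $N\ge n_0\max_k\sigma_k\tau_k$. Let $\chi_r(x)$ be the mean number of channels trapped in row $r$, so that $\sum_r\chi_r(x)\le J$. By \eqref{eq:air}, on $\D$ we have $\tau_k\phi_k\le\eta$ for auxiliary classes and $\tau_k\phi_k\le\chi_r+\eta$ for main classes of row $r$.

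Up to and including the first exit time from $\D$, it follows that $V_k(t)\ge N+\eta t$ for every auxiliary class, and that
$$
\sum_{r=1}^R\ \min_{k\text{ main, in row }r}V_k(t)\ \ge\ RN+(J+3R\eta)t-Jt-2R\eta t\ =\ R(N+\eta t).
$$
Hence $V_k(t)\ge N+\eta t$ for all main classes of some row. By \eqref{eq:cone}, $X(t)\in\D$ at all these times, so the exit time is infinite. Thus $|X(t)|\to\infty$ with positive probability, and $X(t)$ is transient.
\ep

\paragraph{Proof of Lemma \ref{lem:ratchet}}
We steer the process into the trap by forbidding some transitions, according to a rule with finite memory that is updated at jump times. Let $\hat\E$ denote expectation for the \textit{steered} process, in which forbidden transitions have rate 0 and the others keep their rates. Let $\hat T$ be the time at which the steering ends; channel $j$ will then be trapped in the heavy row. The \textit{cost} $\Lambda$ is the integral over $[0,\hat T]$ of the total original rate of the forbidden transitions.

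On trajectories that reach $\hat T$ without a forbidden transition, the original law has density $e^{-\Lambda}$ with respect to the steered law. Indeed, the two likelihoods differ only in their exponential holding factors. By Jensen's inequality,
$$
\E\,e^{-T/n}\ \ge\ \hat\E\,e^{-\hat T/n-\Lambda}\ \ge\ \exp\left(-\hat\E\hat T/n-\hat\E\Lambda\right).
$$
It is therefore enough to find a rule such that
\begin{equation}\label{eq:goal}
\hat\E\hat T\le Cn\qquad\text{and}\qquad\hat\E\Lambda\le C .
\end{equation}

\medskip\noindent\textit{Elementary operations.}
Each of the following four operations restricts the transitions of one channel. The bounds hold from any state where the operation applies, whatever happens on the other channels. By \eqref{eq:rates}, any auxiliary link other than $a$ and $b$, and any main link of the heavy row, starts at rate at least $cn$ when it is free. When $a$ and $b$ are both free, their total starting rate is at least $cn$.

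\begin{itemize}
\item \textit{Start} a free link whose starting rate stays at least $cn$: forbid every other change of the schedule until it starts. The mean duration is at most $C/n$ and the forbidden rate is at most $Cn$, so the mean cost is at most $C$. When $a$ and $b$ are both free, we can likewise start one of the two, without choosing which.

\item \textit{Stop} an active link when no link is free: forbid the other stops until it stops. The mean duration and the mean cost are at most $C$.

\item \textit{Hold} a pair $U$ that has an active link: forbid the stop of a link of $U$ whenever the other is inactive. Suppose that we do so between two stopping times, for a mean duration at most $Cn$. Let $D$ be the time spent with exactly one link of $U$ active. The other link is then free, as the two have the same conflicts. The number of starts in $U$ is at most one plus the number of stops, so $cn\,\hat\E D\le1+Cn$. The mean cost is at most $C\,\hat\E D\le C$.

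\item \textit{Release} a pair $U$: wait until both its links are inactive. For $U=U_s$ with $1\le s\le R$, there are two versions. In a release \textit{with anchor}, the last active link of $U_s$ may stop only while $h_s$ is active. In a release \textit{without anchor}, it may stop only while $h_s$ is inactive.
\end{itemize}

We claim that a release has mean duration at most $Cn$. Its mean cost is then at most $C$, as for a hold. Take $1\le s\le R$ and let $Q=\{h_s,o'_{s1},\ldots,o'_{s4}\}$. The links of $Q$ conflict with each other. At stage $s$, if none of them is active, then $h_s$ and at least one copy in $Q$ are free. Watch only the starts and stops of $U_s\cup Q$ on the channel, and consider this sequence:
\begin{enumerate}
\item the missing link of $U_s$ starts, if there is one;
\item $h_s$ starts, if no link of $Q$ is active;
\item the active link of $Q$ stops;
\item $h_s$ starts (with anchor), or a copy in $Q$ starts (without anchor);
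\item one link of $U_s$ stops;
\item the other link of $U_s$ stops.
\end{enumerate}
Suppose that the desired transition has rate at least $q_1$ and the watched transitions have total rate at most $q_2$. Then the desired transition comes first, and within one unit of time, with probability at least $(q_1/q_2)(1-e^{-q_2})$. In steps 1, 2 and 4 we can take $(q_1,q_2)=(cn,Cn)$. In steps 3 and 5 no watched link is free, and we can take $(c,C)$. In step 6 we can take $(c,Cn)$. So, from any state, the release ends within 6 units of time with probability at least $c/n$, which proves the claim. For $U_0$, $U_{R+1}$ and $U_*$, take $Q$ empty and omit steps 2--4.

\medskip\noindent\textit{Advancing.}
Suppose that the schedule consists of $h_s$, $p_{s+1}$ and possibly some copies. These copies lie in rows $r>s$ of one column; if there are none, choose any column. Start the missing copies of rows $r>s$ in this column. No link is now free: among the remaining links compatible with $h_s$, those of $U_s$ and $p_s$ conflict with $p_{s+1}$, and the other copies conflict with the active ones. Stop $h_s$. The links of $U_{s+1}$ are then free, and we start one of them. We call this sequence \textit{advancing} to stage $s+1$.

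\medskip\noindent\textit{Step 1: bringing an untrapped channel to a stage.}
If the channel is already at a stage, there is nothing to do.

Suppose that a main link $o_{ri}$ is active. As the channel is not trapped, all active links are main links or copies of column $i$, at most one per row. Start the copy $o'_{r'i}$ in each row $r'$ that has no active link. When every row has an active link and one of these is main, no link is free. We can therefore stop a main link and start its copy, and repeat until only copies are active. Then start a link of $U_0$.

In the remaining case, first release $U_*$ if it has an active link. The schedule now consists of copies, at most one of $z,h_1,\ldots,h_R$, and at most one of $a,b$. If neither $a$ nor $b$ is active, both are free and we start one of them. If $z$ is active, start copies until a column is complete. No link is then free, since $U_*$ conflicts with $a$ and $b$, and we stop $z$. There are now three possibilities:
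\begin{itemize}
\item No anchor is active. Start a link of $U_0$ if $a$ is active, and of $U_1$ if $b$ is active.
\item The links $h_s$ and $p_s$ are active. Start a link of $U_s$.
\item The links $h_s$ and $p_{s+1}$ are active. Advance to stage $s+1$.
\end{itemize}
The steering begins by applying Step 1 to channel $j$. We then hold its pair throughout Step 2.

\medskip\noindent\textit{Step 2: closing the other channels to $a$ and $b$.}
We treat the other channels one after another.

Suppose that no main link is active on a channel when its turn comes. Bring it to some stage $s$ by Step 1 and release $U_s$, without anchor if $1\le s\le R$. The schedule now consists of copies and possibly $p_s$. Start $z$. If $p_s$ is active, start copies until a column is complete, so that no link is free, and stop $p_s$. Start a link of $U_*$ and hold $U_*$ until $\hat T$.

Suppose instead that a main link is active. We leave the channel unrestricted and move on at once. If at some later time before $\hat T$ its last active main link stops, only copies can remain. We then start a link of $U_*$ and hold $U_*$ until $\hat T$, in parallel with the operations on the other channels.

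Main links and links of $U_*$ conflict with both $a$ and $b$. So, from the end of Step 2 until $\hat T$, neither $a$ nor $b$ is active on any channel other than $j$.

\medskip\noindent\textit{Step 3: the descent.}
Let channel $j$ be at stage $s$. Hold $U_s$ until $p_s$ is inactive and no flow enables it. During this hold, $p_{s+1}$ transmits on no channel, so by (B) at most $Wn$ transmissions are completed on $p_s$. Moreover, $p_s$ is always active or free on channel $j$, because it is compatible with every other link that can be active at stage $s$. When it is free and enabled by some flow, it starts at rate at least $c$. The hold therefore has mean duration at most $Cn$.

At the end of the hold, no two-hop flow is transmitting. By (A), all of them, at least $\delta n$ in number, enable $p_{s+1}$ only, and this remains so until $p_{s+1}$ starts. We continue as follows:
\begin{itemize}
\item If $s=0$, release $U_0$. Only copies can remain. Start a link of $U_1$.
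\item If $1\le s\le R$, release $U_s$ with anchor. Only $h_s$ and copies can remain. Start $p_{s+1}$, whose rate is at least $cn$, and advance to stage $s+1$.
\item If $s=R+1$, release $U_{R+1}$. The channel is empty. Start two main links of the heavy row and end the steering.
\end{itemize}
In the first two cases, repeat Step 3 at stage $s+1$.

\medskip
The total number of operations is bounded in terms of $R$ and $J$. The time $\hat T$ is a sum of durations of starts, stops, releases and holds of Step 3, so $\hat\E\hat T\le Cn$. The other holds last at most $\hat T$. Every operation thus has mean cost at most $C$, which proves \eqref{eq:goal}.
\ep

\paragraph{Proof of Lemma \ref{lem:depth}}
Let $P_d$ be the stationary probability that the schedule of the channel consists of exactly $d$ main links of the heavy row. For $d=2,3$, such a schedule gains a main link of the row at rate at least $cn$. The set of states with at least $d+1$ such links active can only be left from a schedule with exactly $d+1$, at rate at most $C$. Flux balance gives
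$$
cnP_2\le CP_3,\qquad cnP_3\le CP_4\le C .
$$
Hence $P_2\le C/n^2$. The trap is left at mean rate at most $CP_2$, and it is entered at the same mean rate.
\ep

\paragraph{Proof of Theorem \ref{th:main}}
Fix $x\in\C_\delta$, a heavy row and a channel $j$. In the stationary packet-level process, let $0<T_1<T_2<\cdots$ be the times at which channel $j$ becomes trapped in this row, and let $\kappa$ be their mean rate. By Lemmas \ref{lem:ratchet} and \ref{lem:depth},
$$
c\,\pi(\text{channel $j$ is not trapped})\ \le\ \E_\pi\sum_{i\ge1}e^{-T_i/n}\ =\ \kappa\int_0^\infty e^{-t/n}\diff t\ =\ n\kappa\ \le\ \frac Cn .
$$
So Lemma \ref{lem:trans} applies. Take $\eta>0$ and set $\rho_k\tau_k=(1+\eta)J/R$ for all main classes. Then \eqref{eq:over} holds, and $X(t)$ is transient for any positive intensities of the auxiliary classes, which include the two-hop class.

In \eqref{eq:load}, give weight $(1+\eta)J/R$ to each of the four columns of main links, and cover each auxiliary link by a schedule of size one. This gives
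$$
\gamma(\rho)\le\frac{4(1+\eta)}R+\frac1J\sum_{k\text{ auxiliary}}\rho_k\tau_k,
$$
which is at most $4/R+\epsilon$ when $\eta$ and the auxiliary intensities are small enough.
\ep

\paragraph{Proof of Proposition \ref{prop:lower}}
By \eqref{eq:rates}, for large $|x|$ an empty channel becomes busy at rate at least $c|x|$. A busy channel becomes empty at rate at most $C$. Flux balance gives $\pi(Y^j=\emptyset)\le C/|x|$. By \eqref{eq:air}, the drift of $\sum_k\sigma_k\tau_kx_k$ is then at most
$$
\sum_k\rho_k\tau_k-J+\frac C{|x|},
$$
and Foster's criterion proves the first claim. Summing the constraints of \eqref{eq:load} over all links gives $\sum_k\rho_k\tau_k\le\omega J\gamma(\rho)$, which proves the second.
\ep

\paragraph{Proof of Theorem \ref{th:aligned}}
In an aligned network, compatibility is a relation between classes. Let $\Y$ be the set of arrays $y\in\{0,1\}^{K\times J}$ that give each channel a set of pairwise compatible classes. Write $y_k=\sum_jy_{kj}$, and let $\Y(x)$ be the set of $y\in\Y$ such that $y_k\le x_k$ for all $k$. Let $\bar\pi$ be the law under $\pi$ of the array of active classes. It is positive on $\Y(x)$, since any such array can be reached from any state.

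Sum the balance equations of $\pi$ over the states with a given array. This shows that $\bar\pi$ is stationary for the Markov process on $\Y(x)$ whose rates are the conditional means of the true rates given the array. When class $k$ can be added to channel $j$, all its links are free there. By \eqref{eq:rates}, it is thus added at a rate between $c(x_k-y_k)$ and $C(x_k-y_k)$. It is removed at a rate between $c$ and $C$. The process with rates exactly $x_k-y_k$ and 1 is reversible, with stationary measure
$$
w(y)=\prod_k\frac{x_k!}{(x_k-y_k)!}.
$$
The Markov chain tree theorem \cite{AT89} states that, for a finite irreducible process, the stationary probability of $y$ is proportional to the sum, over all spanning trees directed towards $y$, of the product of the rates along the tree. The number of states is bounded independently of $x$, so
$$
\bar\pi(y)\le C\,\frac{w(y)}{\sum_{y'\in\Y(x)}w(y')}.
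$$

Let $u(y)=\prod_k(1+x_k)^{y_k}$ and $u^*=\max_{y\in\Y}u(y)$. We have $w\le u$. Removing from a maximizer of $u$ the classes with $x_k<2J$ gives some $y'\in\Y(x)$ with $w(y')\ge cu^*$. Hence $\bar\pi(y)\le Cu(y)/u^*$. As $v\log(1/v)$ is bounded on $(0,1]$, we get from \eqref{eq:air} that
$$
\sum_k\tau_k\phi_k(x)\log(1+x_k)=\sum_y\bar\pi(y)\log u(y)\ge\log u^*-C .
$$
For any schedule $S$, the sum of $\log(1+x_k)$ over the classes with a link in $S$ is at most $J^{-1}\log u^*$. So \eqref{eq:load} gives
$$
\sum_k\rho_k\tau_k\log(1+x_k)\le\gamma(\rho)\log u^* .
$$
The function $F(x)=\sum_k\sigma_k\tau_k\log((x_k+1)!)$ has drift
$$
\Delta F(x)=\sum_k\tau_k\big(\rho_k\log(2+x_k)-\phi_k(x)\log(1+x_k)\big)\le-(1-\gamma(\rho))\log u^*+C .
$$
Since $u^*\ge1+\max_kx_k$, this tends to $-\infty$ as $|x|\to\infty$, and Foster's criterion applies.
\ep

\medskip\noindent\textit{Remark.}
The same function justifies the comparison made in section \ref{sec:related}. Take any network of section \ref{sec:model} with $J=1$ and unit physical rates. Replace CSMA by a preemptive scheduler that always maximizes $\sum_{\ell\in S}\log(1+n_\ell)$, where $n_\ell$ is the number of flows that enable $\ell$. We have $n_\ell\le x_k$ for all $\ell\in L_k$, and $n_\ell\ge x_k/2$ for at least one. By \eqref{eq:load},
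$$
\sum_k\tau_k\phi_k(x)\log(1+x_k)\ge\frac1{\gamma(\rho)}\sum_k\rho_k\log(1+x_k/2).
$$
As $\tau_k\le2$, the drift $\Delta F(x)$ tends to $-\infty$ whenever $\gamma(\rho)<1/2$.

\paragraph{Proof of Proposition \ref{prop:ack}}
Fix $x\in\C_\delta$ and a heavy row, and write $Y$ for the schedule. Let $P_d$ be the stationary probability that $Y$ consists of exactly $d$ links, all in this row. For $1\le d\le4$, some class of the row then has both links free. As in the proof of Lemma \ref{lem:depth}, $cnP_d\le CP_{d+1}$, and so $P_1\le C/n^4$.

The set of states counted by $P_1$ is entered from the empty schedule at rate at least $cn$, and is left at rate at most $Cn$. Hence $\pi(Y=\emptyset)\le CP_1$. Flux balance also gives $\pi(|Y|=d+1)\le Cn\,\pi(|Y|=d)$ for all $d$. Therefore
\begin{equation}\label{eq:small}
\pi(|Y|\le2)\le C/n^2 .
\end{equation}

Let ${\cal A}$ be the set of states in which links of two different rows are active. In such a state, all active links have the same column and the same type. The type cannot change during a stay in ${\cal A}$, so by (B) at most $Wn$ transmissions are completed during each stay. In ${\cal A}$, transmissions are completed at rate at least $c$. A stay can end only from a schedule of size 2, so stays end at mean rate at most $C\pi(|Y|=2)$. Counting completed transmissions per unit of time and using \eqref{eq:small}, we obtain
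$$
c\,\pi({\cal A})\le Wn\cdot C\pi(|Y|=2)\le C/n .
$$
The channel is trapped whenever $|Y|\ge2$ and the state is not in ${\cal A}$. Lemma \ref{lem:trans} thus applies, and \eqref{eq:over} reads $R\rho_0\tau>1$.
\ep

\end{document}
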